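# A Mean-Value Identity for Heavy Edge Coarsening and the Algebraic Connectivity of the Coarse Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we analyze one level of heavy edge coarsening, the randomized aggregation in the cascadic Fiedler solver of Urschel, Hu, Xu and Zikatanov, on an arbitrary connected weighted graph. We prove an exact identity: the expected size of the aggregate rooted at a vertex (zero if there is none) equals the number of vertices whose heaviest neighbor it is. The martingale behind this identity gives a mean-square approximation property for each fixed vector. In the norm weighted by the heaviest incident edges, its constant is absolute. As a consequence, suppose the algebraic connectivity is sufficiently small compared with the heaviest edge at every vertex. Then, with probability at least $1-\varepsilon$, coarsening multiplies it by a factor between $2$ and $C_\varepsilon\Delta^2$, where $\Delta$ is the maximum number of neighbors. The order $\Delta^2$ is attained by trees. If all vectors must be approximated at once, the worst-case constant on $n$-vertex graphs of bounded degree has order $\log^2 n/\log\log n$, with high probability.

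## 1. Introduction

Multilevel methods for the Fiedler vector go back to Barnard and Simon [2], and their success depends on how much of the low spectrum survives coarsening. A standard way to coarsen is heavy edge matching [3]. Urschel, Hu, Xu and Zikatanov [1] replaced it with *heavy edge coarsening* (HEC). The vertices are visited in random order, and each unassigned vertex joins its heaviest neighbor, whether or not that neighbor is already taken. HEC has since been parallelized and studied experimentally by Gilbert et al. [4].

The rule puts no limit on the size or length of an aggregate, and an unlucky order collapses an entire path to a point. It is shown in [1] that HEC at least halves the graph and returns a Laplacian. The convergence theory there concerns geometric coarsening, and the randomness of the aggregates is named as an obstacle to estimating the quality of the coarse approximation.

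Guarantees are known for other procedures. Koutis and Miller [5] split the forest of heaviest edges into clusters whose conductance is bounded below in terms of the degree. Napov and Notay [6] test the quality of each aggregate as it is formed. Loukas and Vandergheynst [7] prove probabilistic spectral bounds for a randomized matching, whose aggregates have at most two vertices. Each of these methods controls its aggregates by construction. We know of no approximation or spectral upper bound for HEC.

We ask how much of the graph HEC drags across any one heavy edge. On average the answer is exactly one vertex, whatever the graph, unless the two endpoints choose each other, in which case it is at most one in each direction. From this we derive a mean-square weak approximation property for each fixed vector. We then bound the coarse eigenvalues, both when a mass matrix is carried to the coarse level and, under a smallness assumption, when it is omitted as in [1]. We also determine the expected coarsening rate up to a factor $e$ when ties are broken by vertex number.

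The probabilistic argument has relatives in the analysis of random greedy independent sets, where degree-free bounds were found by Yoshida, Yamamoto and Ito [8] and by Censor-Hillel, Haramaty and Karnin [9]. The closest is due to Dalirrooyfard, Makarychev and Mitrović [10], who count completed and pending query paths together in one supermartingale. We use the same device. For HEC it gives an identity, which we supplement with a quadratic estimate and a tail bound.

Section 2 describes HEC as a random process and proves the identity. Section 3 treats approximation properties, and Section 4 applies them to eigenvalues. Section 5 gives examples on the sharpness of the bounds, and Section 6 records what is left open.

## 2. Heavy Edge Coarsening as a Random Process

Throughout, $G=(V,E,w)$ is a connected graph with $n\ge2$ vertices, positive weights and no loops. Its Laplacian is $L$, its weighted degrees are $d_u$, and its algebraic connectivity is $a(G)=\lambda_2(L)$. For a positive vector $m$ we write
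$$\|f\|_m^2=\sum_u m_uf(u)^2,\qquad \|f\|_L^2=f^TLf=\sum_{uv\in E}w_{uv}(f(u)-f(v))^2 .$$
The Euclidean norm is $\|\cdot\|$. Note that $\|f\|_L^2\le2\|f\|_d^2$.

**Definition 2.1.** Let $\mu_u=\max_v w_{uv}$, and let $p(u)$ be a neighbor attaining this maximum. Ties are resolved arbitrarily before the visiting order is drawn. We call $u$ a *child* of $p(u)$. Let $\Delta$ be the largest number of neighbors of a vertex, and put
$$\mu_{\min}=\min_u\mu_u,\qquad \kappa=\max_u d_u/\mu_u .$$

We have $1\le\kappa\le\Delta$ regardless of the weights, and $\mu_{p(u)}\ge\mu_u$. The following is Algorithm 2 of [1], with each aggregate labeled by one of its vertices.

> **Algorithm 1 (HEC).** Set $U=V$, and visit the vertices in a uniformly random order. If the current vertex $v$ lies in $U$, call it *selected* and do the following.
> 1. If $p(v)\in U$, call $p(v)$ a *root* and set $r(p(v))=p(v)$.
> 2. Set $r(v)=r(p(v))$, and replace $U$ by $U\setminus\{v,p(v)\}$.

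Each vertex is either selected or a root. Put $A_v=r^{-1}(v)$, which is empty unless $v$ is a root. The nonempty sets $A_v$ are the aggregates. Each has at least two vertices and is connected by edges of the form $\{u,p(u)\}$.

Let $n_1$ be the number of aggregates, and let $P$ be the matrix whose columns are their indicator vectors. The coarse space $W$ is the range of $P$, and the coarse graph $G_1$ has Laplacian $P^TLP$.

### 2.1. Routes and Loads

**Definition 2.2.** Let $\ell(u)$ be the least $\ell\ge0$ for which $p^\ell(u)$ is a root. The *route* of $u$ is
$$\gamma(u)=(u,p(u),\dots,p^{\ell(u)-1}(u)),$$
which is empty if $u$ is a root. The *load* of $x$ is $N_x=\#\{u:x\in\gamma(u)\}$.

Thus $N_x$ counts the vertices that reach their root by crossing from $x$ to $p(x)$.

**Lemma 2.3.**

1. *A vertex is a root if and only if it has an earlier child that is not a root.*
2. *Each route is finite, its vertices are distinct and are visited in reverse order, and $p^{\ell(u)}(u)=r(u)$. In particular, $\mathbb P(\ell(u)\ge k)\le1/k!$.*

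*Proof.* A vertex is a root exactly when it leaves $U$ before its own turn, that is, when an earlier child is selected. This proves (1). Hence, if $u$ and $p(u)$ are both selected, $p(u)$ is visited first. Since $r(u)=r(p(u))$ for selected $u$, (2) follows. ∎

Let $\mathcal F_t$ be generated by the first $t$ selections, and let $U_t$ be the set $U$ after them. We freeze the process once $U_t$ is empty, so $U_n=\emptyset$. The vertices of $U_t$ are all unvisited, and permuting them among their positions does not affect the first $t$ selections. Therefore, given $\mathcal F_t$, the next selected vertex is uniform on $U_t$.

If $u\notin U_t$, its route is already determined and avoids $U_t$. We define *provisional routes* by
$$\gamma_t(u)=\begin{cases}\gamma(u),&u\notin U_t,\\ (u,\gamma(p(u))),&u\in U_t,\ p(u)\notin U_t,\\ (u),&u\in U_t,\ p(u)\in U_t.\end{cases}$$
For $u\in U_t$, this is the route that $u$ would receive if it were selected next. Selecting $v\in U_t$ changes the provisional routes in only two ways:

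- **(a)** If $p(v)\in U_t$, the provisional route of $p(v)$ is erased.
- **(b)** For each child $c\in U_t$ of $v$ with $c\ne p(v)$, the route $(c)$ becomes $(c,\gamma_t(v))$.

Fix $x$, and set
$$N_x(t)=\#\{u:x\in\gamma_t(u)\},\qquad F_t=\{v\in U_t:x\in\gamma_t(v)\}.$$
Then $N_x(n)=N_x$. As long as $x\in U_t$, we have $N_x(t)=1$ and $F_t=\{x\}$. We write $b_v$ for the number of children of $v$ in $U_t$.

**Lemma 2.4.** *If $U_t\neq\emptyset$, then*
$$\mathbb E[N_x(t+1)-N_x(t)\mid\mathcal F_t]=-\frac{1}{|U_t|}\,\mathbb 1\{p^2(x)=x\text{ and }x,p(x)\in U_t\}.$$
*In particular, $N_x(t)$ is a supermartingale.*

*Proof.* We sum the increments over the $|U_t|$ possible selections. Rule (a) removes one unit whenever a child of a vertex of $F_t$ is selected, for a total of $\sum_{v\in F_t}b_v$.

Rule (b) adds $b_v$ units when $v\in F_t$ is selected, except that it adds $b_v-1$ if $p(v)\in U_t$ is itself a child of $v$. In that case $\gamma_t(v)=(v)$, so $v=x$. All other terms cancel. ∎

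**Theorem 2.5.** *If $p^2(x)\ne x$, then $\mathbb EN_x=1$. Otherwise $\mathbb EN_x=\mathbb EN_{p(x)}\le1$. Moreover, for every vertex $v$,*
$$\mathbb E|A_v|=|p^{-1}(v)|. \tag{2.1}$$

*Proof.* The statements on loads follow from Lemma 2.4 and $N_x(0)=1$. When $p^2(x)=x$, the drifts for $x$ and $p(x)$ coincide.

For (2.1), count the vertices $u$ for which $v$ occurs in the sequence $(\gamma(u),r(u))$, whose terms are distinct. On one hand, $v$ is either the last term or a member of the route. On the other hand, it is either the first term or follows one of its children. Hence
$$|A_v|+N_v=1+\sum_{c\in p^{-1}(v)}N_c .$$
If $p^2(v)\ne v$, every load here has mean one. If $p^2(v)=v$, the means of $N_v$ and $N_{p(v)}$ cancel, and the remaining loads have mean one. ∎

Equivalently, for an independent uniformly random vertex $u$, the root $r(u)$ has the same distribution as the heaviest neighbor $p(u)$.

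### 2.2. The Coarsening Rate

The bounds given in [1] are $1\le n_1\le n/2$. The mean of $n_1$ is governed by the number of distinct heaviest neighbors.

**Proposition 2.6.** *If ties are broken in favor of the lowest-numbered neighbor, then*
$$\frac{|p(V)|}{e}\le\mathbb En_1\le|p(V)| .$$
*The constant $1/e$ is best possible.*

*Proof.* The upper bound holds because every root lies in $p(V)$.

On a cycle $v_0,v_1,\dots$ of $p$, the function $\mu$ is constant, so $v_{i-1}$ is a heaviest neighbor of $v_i$. The tie rule gives $v_{i+1}\le v_{i-1}$ for all $i$, which forces equality. Thus all cycles have length two.

Fix the visiting order. The rule in Lemma 2.3(1) defines roots for any subset of the arcs $c\to p(c)$. We claim that deleting an arc $c\to v$ cannot increase their number. Any vertex other than $v$ that changes status has an earlier child that changes status. So the changed vertices, if any, are $v,p(v),\dots,p^j(v)$, visited in that order. The first ceases to be a root, and the changes then alternate in direction. This proves the claim.

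Now keep just one arc into each vertex of $p(V)$. These $|p(V)|$ arcs form disjoint 2-cycles and directed paths. A 2-cycle has two arcs and one root. On a path $v_0\to\dots\to v_k$, let $j\le i$ be maximal such that $v_{i-j},\dots,v_i$ are visited in that order. Then $v_i$ is a root exactly when $j$ is odd, which has probability
$$\pi_i=\sum_{j=1}^i\frac{(-1)^{j+1}}{(j+1)!}.$$
The differences $\pi_i-1/e$, $i\geq1$, alternate in sign and decrease in modulus, and the first is positive. Therefore $\sum_{i=1}^k\pi_i\ge k/e$, and the lower bound follows.

For a path with increasing weights, the same formula gives $\mathbb En_1=n/e+O(1)$, while $|p(V)|=n-1$ for $n\geq3$. ∎

## 3. Approximation Properties of the Coarse Space

We approximate a vector $f$ by $f\circ r\in W$. Put $h_x=\sqrt{\mu_x}\,|f(x)-f(p(x))|$. The function $\mu$ does not decrease along a route, and each edge is chosen by at most two vertices. Hence
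$$\|f-f\circ r\|_\mu^2\le\sum_u\Big(\sum_{x\in\gamma(u)}h_x\Big)^2,\qquad \sum_xh_x^2\le2\|f\|_L^2 . \tag{3.1}$$

### 3.1. A Fixed Vector

To expand the square in (3.1), we need the expected number of routes that contain $x$ and continue for at least $k$ further vertices. This number is
$$T_k(x)=\mathbb E\big[N_x\,\mathbb 1\{\ell(x)>k\}\big].$$

**Lemma 3.1.** *For all $k\ge1$ and $x,v\in V$,*
$$T_k(x)\le\frac1{(k+1)!},\qquad \sum_{x:\,p^k(x)=v}T_k(x)\le1 .$$

*Proof.* A route through $v$ has at most one vertex $k$ places before $v$. So the sum is at most $\mathbb EN_v\le1$.

For the first bound, let $\tau$ be the step at which $p(x)$ leaves $U$. This is a bounded stopping time, and the event
$$\mathcal B=\{\ell(p(x))\ge k,\ x\in U_\tau\}$$
belongs to $\mathcal F_\tau$. By Lemma 2.3(2), it contains $\{\ell(x)>k\}$. On $\mathcal B$ we have $N_x(\tau)=1$, so optional stopping gives
$$T_k(x)\le\mathbb E[N_x\mathbb 1_{\mathcal B}]\le\mathbb P(\mathcal B).$$
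Finally, $\mathcal B$ requires the $k+1$ vertices $p^k(x),\dots,p(x),x$ to be distinct and to be visited in that order. ∎

**Theorem 3.2.** *For every connected weighted graph and every fixed $f\in\mathbb R^V$,*
$$\mathbb E\|f-f\circ r\|_\mu^2\le4\sum_x\mu_x\big(f(x)-f(p(x))\big)^2\le8\|f\|_L^2 .$$

*Proof.* Expanding the square, we have
$$\mathbb E\sum_u\Big(\sum_{x\in\gamma(u)}h_x\Big)^2=\sum_x(\mathbb EN_x)h_x^2+2\sum_{k\ge1}\sum_xT_k(x)\,h_xh_{p^k(x)} .$$
The Cauchy–Schwarz inequality and the two bounds of Lemma 3.1 give
$$\sum_xT_k(x)h_xh_{p^k(x)}\le\Big(\sum_xT_k(x)h_x^2\Big)^{1/2}\Big(\sum_xT_k(x)h_{p^k(x)}^2\Big)^{1/2}\le\frac{\|h\|^2}{\sqrt{(k+1)!}} .$$
Since $\mathbb EN_x\le1$ and $\sum_{j\ge2}(j!)^{-1/2}=1.469\ldots<3/2$, the result follows from (3.1). ∎

Using $d\le\kappa\mu$, the bound $\|\cdot\|_L^2\le2\|\cdot\|_d^2$ and the triangle inequality, we obtain
$$\mathbb E\|f-f\circ r\|_d^2\le8\kappa\|f\|_L^2,\qquad \mathbb E\|f\circ r\|_L^2\le(1+4\sqrt\kappa)^2\|f\|_L^2\le25\kappa\|f\|_L^2 . \tag{3.2}$$

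A first consequence concerns the two-level iteration for linear systems with matrix $L$. We work modulo constants. Let $D=\operatorname{diag}(d)$, let $S=I-\frac12D^{-1}L$ be the damped Jacobi smoother, and let $Q$ be the $L$-orthogonal projection onto $W$.

**Corollary 3.3.** *For every fixed error vector $z$,*
$$\mathbb E\|(I-Q)Sz\|_L^2\le\Big(1-\frac1{34\kappa}\Big)\|z\|_L^2 .$$
*Hence, if the aggregates are redrawn independently in each cycle, the two-level iteration converges in mean square at a rate bounded in terms of $\kappa$ alone.*

*Proof.* Put $f=Sz$ and $X=\mathbb E\|(I-Q)f\|_L^2=\|f\|_L^2-\mathbb E\|Qf\|_L^2$. We have
$$\|f\|_L^2=(Lf)^T(f-f\circ r)+(Qf)^TL(f\circ r).$$
Taking expectations and using (3.2) with the Cauchy–Schwarz inequality yields
$$\|f\|_L^2\le33\kappa\big(\|Lf\|_{1/d}^2+\mathbb E\|Qf\|_L^2\big).$$
The eigenvalues $\sigma$ of $D^{-1}L$ lie in $[0,2]$, where $\sigma(1-\sigma/2)^2\le1-(1-\sigma/2)^2$. Therefore $\|Lf\|_{1/d}^2\le\|z\|_L^2-\|f\|_L^2$. It follows that $X\le\|f\|_L^2\le33\kappa(\|z\|_L^2-X)$. ∎

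### 3.2. All Vectors at Once

Classical two-level theory [11] keeps the aggregates fixed and uses the weak approximation constant
$$K=\max_{f\text{ nonconstant}}\ \min_{g\in W}\frac{\|f-g\|_d^2}{\|f\|_L^2}.$$
Here $f$ may depend on the aggregates, so the worst aggregate matters. We first bound the tail of the load.

**Lemma 3.4.** *For all $x\in V$ and $s\geq 0$, we have $\mathbb P(N_x>s)\le2e^{-s/(5\Delta^2)}$.*

*Proof.* Let $Y_t=N_x(t)+|F_t|$, so that $Y_0=2$ and $Y_n=N_x$. Selecting $v\in F_t$ changes $Y_t$ by at most $2b_v-1$.

A child $c\in U_t$ of a vertex of $F_t$ is not itself in $F_t$. Indeed, $\gamma_t(c)=(c)$, and $c=x$ would force $F_t=\{c\}$. So selecting such a child changes $Y_t$ by $-2$. Other selections leave $Y_t$ unchanged.

Let $\theta=1/(5\Delta^2)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have, for $0\le b\le\Delta$,
$$e^{\theta(2b-1)}-1+b(e^{-2\theta}-1)\le-\theta+\theta^2(4b^2+1)\le0 .$$
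Summing over $v\in F_t$ with $b=b_v$ shows that $e^{\theta Y_t}$ is a supermartingale. Thus $\mathbb Ee^{\theta N_x}\le e^{2\theta}\le2$, and Markov's inequality applies. ∎

**Theorem 3.5.** *There are absolute constants $c,C>0$ with the following properties.*

1. *If $n\ge16$, then $K\le C\kappa\Delta^2\log^2n/\log\log n$ with probability at least $1-3/n$.*
2. *There is a sequence of weighted trees with $\Delta=3$ and $n\to\infty$ on which $K\ge c\log^2n/\log\log n$ with probability tending to one.*

*Proof.* (1) Let $s=10\Delta^2\log n$, and let $k$ be minimal with $k!\ge n^2$, so that $k=O(\log n/\log\log n)$. By Lemmas 2.3 and 3.4, with probability at least $1-3/n$ all loads are at most $s$ and all routes are shorter than $k$. On this event, (3.1) gives, for every $f$,
$$\|f-f\circ r\|_d^2\le\kappa k\sum_xN_xh_x^2\le2\kappa ks\|f\|_L^2 .$$

(2) Let $s=2^j-1$ be large, and let $k=\lfloor s/\log s\rfloor$. Form a block from two complete binary trees $H,H'$ of $s$ vertices each, by joining their top vertices with a path having $k$ interior vertices. Let $o$ be the top of $H'$. Choose distinct weights in $[1,2]$ that increase along every path toward $o$, with the path edge at $o$ heaviest of all. Then $p(v)$ is the neighbor of $v$ in the direction of $o$, for every $v\ne o$.

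If every $v\ne o$ is visited after $p(v)$, the block becomes a single aggregate. By the hook formula for trees [12], the probability of such an order is the reciprocal of the product of the subtree sizes, when the block is hung from $o$. For a complete binary tree this product is
$$\prod_{i=1}^j(2^i-1)^{2^{j-i}}\le4^s.$$
The path vertices and $o$ contribute at most $3s$ each. So the probability is at least $16^{-s}(3s)^{-k-1}$, which exceeds $e^{-4s}$ for large $s$.

Link $\lceil e^{5s}\rceil$ blocks in a chain by edges of weight $1/k$, using each leaf at most once. This does not change $p$. The resulting tree has $\Delta=3$ and $\log n\sim5s$. The orders within different blocks are independent, so with probability at least $1-\exp(-e^s)$ some block is an aggregate.

In that block, let $f=1$ on $H$, let $f=0$ on $H'$, and interpolate linearly along the path. Put $f=0$ elsewhere. Then $\|f\|_L^2\le4/k$, whereas $\|f-g\|_d^2\ge s/2$ for all $g\in W$. Hence $K\ge sk/8$. ∎

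**Remark 3.6.** Let $\Pi$ be the $d$-orthogonal projection onto $W$. A maximizer $f$ in the definition of $K$ satisfies $D(f-\Pi f)=KLf$. Hence $Qf=0$ and $(I-Q)Sf=(1-\frac1{2K})f$. So the redrawing in Corollary 3.3 is necessary for a uniform rate, even on trees of degree three.

## 4. Eigenvalue Estimates

### 4.1. The Coarse Problem with a Mass Matrix

Let $M=\operatorname{diag}(m)$ with $m>0$. Denote by $\lambda_1\le\lambda_2\le\cdots$ the eigenvalues of $Lf=\lambda Mf$, and by $\lambda_1^c\le\lambda_2^c\le\cdots$ those of $P^TLPy=\lambda P^TMPy$. Put
$$\Lambda=2\max_u\frac{d_u}{m_u},\qquad \rho=\max_u\frac{d_u}{m_u}\cdot\max_u\frac{m_u}{\mu_u}\ \ge1 .$$
Since $\|f\|_L^2\le\Lambda\|f\|_m^2$, all these eigenvalues are at most $\Lambda$. We set $\lambda_i^c=\Lambda$ for $n_1<i\le n$.

For the normalized problem $m=d$, we have $\rho=\kappa\le\Delta$ for all weights. For an unweighted graph with $m=\mathbf 1$, we have $\rho=\Delta$.

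**Theorem 4.1.** *For every $k\le n$, we have $\lambda_k\le\lambda_k^c$ and*
$$\mathbb E\sum_{i=1}^k\lambda_i^c\le41\rho\sum_{i=1}^k\lambda_i .$$
*In particular, $\mathbb E\lambda_2^c\le41\rho\,\lambda_2$.*

*Proof.* The first inequality follows from the min–max principle. Let $\Pi$ be the $m$-orthogonal projection onto $W$, and consider the quadratic form
$$\Phi(f)=\|\Pi f\|_L^2+\Lambda\|f-\Pi f\|_m^2 .$$
Its eigenvalues relative to $M$ are exactly $\lambda_1^c,\dots,\lambda_n^c$. Since $\Pi f$ is at least as close to $f$ as $f\circ r$ is, Theorem 3.2 gives
$$\Lambda\,\mathbb E\|f-\Pi f\|_m^2\le16\rho\|f\|_L^2,\qquad \mathbb E\|\Pi f\|_L^2\le(1+4\sqrt\rho)^2\|f\|_L^2\le25\rho\|f\|_L^2 .$$
Thus $\mathbb E\Phi(f)\le41\rho\|f\|_L^2$. Let $\varphi_i$ be $m$-orthonormal eigenvectors for the $\lambda_i$. Ky Fan's minimum principle gives $\sum_{i\le k}\lambda_i^c\le\sum_{i\le k}\Phi(\varphi_i)$, and we take expectations. ∎

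**Corollary 4.2.** *Apply HEC repeatedly with fresh random orders, carrying the mass matrix to each level. Let $\lambda_2^{(j)}$ and $\rho_j$ be the quantities on level $j$. With probability at least $1-\varepsilon$, on all levels having at least two vertices,*
$$\lambda_2\le\lambda_2^{(j)}\le\frac{\lambda_2}{\varepsilon}\prod_{i<j}(41\rho_i).$$

*Proof.* Set $Z_j=\lambda_2^{(j)}/\prod_{i<j}(41\rho_i)$, with $Z_j=0$ once a single vertex remains. By Theorem 4.1 this is a nonnegative supermartingale, and the maximal inequality applies. ∎

### 4.2. The Algebraic Connectivity of the Coarse Graph

The solver in [1] uses the ordinary Fiedler vector of $G_1$, with no mass matrix. The aggregate sizes then enter the estimate, and we control them with (2.1). From here on, $\lambda_i$ and $\varphi_i$ are the ordinary eigenvalues and orthonormal eigenvectors of $L$.

**Theorem 4.3.** *Let $0<\varepsilon<1$, and assume that $a(G)\le\varepsilon\mu_{\min}/384$. With probability at least $1-\varepsilon$, the graph $G_1$ has at least two vertices and*
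$$2\,a(G)\le a(G_1)\le C_\varepsilon\,\kappa\Delta\,a(G)\le C_\varepsilon\,\Delta^2a(G),$$
*where $C_\varepsilon$ depends only on $\varepsilon$. On the same event, if $y$ is any Fiedler vector of $G_1$ and $\hat y$ is $Py$ with its mean removed, then*
$$\sin^2\angle(\hat y,\varphi_2)\le C_\varepsilon\,\kappa\Delta\,\frac{\lambda_2}{\lambda_3}.$$

*Proof.* Let $\delta=\varepsilon/192$, let $k$ be minimal with $1/k!\le\delta$, and put $s=k\Delta/\delta$. Let $B$ be the union of the aggregates with more than $s$ vertices. By Lemma 2.3, identity (2.1) and Markov's inequality,
$$\mathbb P(u\in B)\le\mathbb P(\ell(u)\ge k)+\sum_{i=0}^{k-1}\mathbb P(|A_{p^i(u)}|>s)\le2\delta .$$
Write $\varphi=\varphi_2$, and consider the three events
$$\sum_{u\in B}\Big(\varphi(u)^2+\frac1n\Big)\le\frac1{16},\qquad \|\varphi-\varphi\circ r\|\le\frac14,\qquad \|\varphi\circ r\|_L^2\le\frac{75\kappa\lambda_2}{\varepsilon}.$$
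By the preceding bound, Theorem 3.2 and (3.2), they fail with probabilities at most $64\delta$, $128\lambda_2/\mu_{\min}$ and $\varepsilon/3$, respectively. Each of these is at most $\varepsilon/3$. Suppose that all three events occur.

For $c\in\mathbb R$, let $g=\varphi-c\mathbf 1$. Then $\|g\|^2=1+nc^2\ge1$, and the Cauchy–Schwarz inequality gives $g(u)^2\le(\varphi(u)^2+1/n)\|g\|^2$. So the restriction of $g$ to $B$ has norm at most $\|g\|/4$, and its restriction to $V\setminus B$ has norm at least $3/4$. Since $g-g\circ r=\varphi-\varphi\circ r$, we obtain
$$\frac14\le\sum_{u\notin B}g(r(u))^2\le s\sum_{v\text{ a root}}(\varphi(v)-c)^2 .$$
This holds for every $c$, so there are at least two roots. Taking the values of $\varphi$ at the roots as a test vector on $G_1$ gives
$$a(G_1)\le4s\|\varphi\circ r\|_L^2\le\frac{300k}{\delta\varepsilon}\,\kappa\Delta\,\lambda_2 .$$

Next, normalize $\|y\|=1$. Every aggregate has at least two vertices and $y\perp\mathbf 1$, so
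$$\|\hat y\|^2=\min_c\sum_{v\text{ a root}}|A_v|(y_v-c)^2\ge2 .$$
Also $\|\hat y\|_L^2=a(G_1)$, so the Rayleigh quotient of $\hat y$ is at most $a(G_1)/2$. Since $\hat y\perp\mathbf 1$, this quotient is at least $\lambda_2$, and it is also at least $\lambda_3\sin^2\angle(\hat y,\varphi_2)$. The remaining claims follow. ∎

The vector $\hat y$ is the initial guess that the cascade passes to power iteration after an exact coarse solve. The angle bound is informative when $\lambda_3/\lambda_2$ is large compared with $C_\varepsilon\kappa\Delta$.

## 5. Examples

**Sharpness of the eigenvalue bounds.** Join two vertices $x,x'$ by an edge of weight $2$. Attach $q$ centers to each of them by edges of weight $1$, and attach $q$ leaves to each center by edges of weight $2$. This tree has
$$\Delta=q+1,\qquad\kappa=q+\tfrac12,\qquad\mu\equiv2.$$
Testing with $\pm1$ on the two halves gives $a(G)\le4/(1+q+q^2)$. So the hypothesis of Theorem 4.3 holds for large $q$.

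For every visiting order, the aggregates are $\{x,x'\}$ and the $2q$ stars. Thus $G_1$ is a star with unit weights, and
$$a(G_1)=1\ge\tfrac18\kappa\Delta\,a(G).$$
With $m=\mathbf 1$, we have $\rho=\kappa$ and $\lambda_2^c=1/(q+1)\ge\rho\lambda_2/8$. The eigenvalue upper bounds in Theorems 4.1 and 4.3 are therefore sharp up to constants.

**The smallness assumption.** Attach one more vertex to $x$ by an edge of weight $\eta\to0$. Then $a(G)\le2\eta$, while $G_1$ is unchanged. So the hypothesis of Theorem 4.3 cannot simply be dropped.

**The constant in Theorem 3.2.** Take a path $v_1,\dots,v_n$ with increasing weights in $[1,1+1/n]$, and let $f(v_i)=i$. Generate the order by independent uniform times in $[0,1]$. By the parity rule in Proposition 2.6, a vertex far from the ends with time $t$ is selected with limiting probability $\sum_j(-t)^j/j!=e^{-t}$. Hence
$$\mathbb P(\ell\ge k)\to\int_0^1\frac{e^{-t}t^{k-1}}{(k-1)!}\,dt,\qquad \mathbb E\ell^2\to\int_0^1(1+2t)\,dt=2 .$$
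The constant $4$ therefore cannot be replaced by any number below $2$.

**Comparison with matching.** Take a path on six vertices with weights $1,1,\eta,1,1$, where $\eta<1$, and let $f=\pm1$ on its two halves. With probability $1/15$ the two end vertices are visited first, and heavy edge matching then contracts the middle edge. On that event $\|f-g\|_\mu^2\ge2$ for every coarse vector $g$, while $\|f\|_L^2=4\eta$. So Theorem 3.2 fails for heavy edge matching with any constant independent of the weights.

## 6. Conclusion

Although HEC never inspects the aggregates it forms, the random order regulates them. The expected gain of a pending route from the children of its vertex is offset by the chance that one of those children erases it. This balance gives the identity (2.1), a mean-square approximation property with an absolute constant, and one-level eigenvalue bounds of optimal order.

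Two questions remain. The best constant in the first inequality of Theorem 3.2 lies between $2$ and $4$, and we do not know whether the path is extremal. Also, Corollary 4.2 involves the parameters of the coarse graphs, which may grow from level to level. Our results therefore do not give a running-time bound for the full algebraic cascade.
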